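# How Many Secure Summations Does Private Convex Learning Need? Upper and Lower Bounds for Non-IID Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Blind averaging seeks the utility of centralized differentially private learning from one secure summation. Distributed gradient perturbation attains that utility with $O(\log(nm))$ summations, for $n$ users with $m$ records each. We study what $r$ summations can achieve when the records are divided among the users arbitrarily.

For the regularized Huber-loss SVM in dimension $d\le(\varepsilon nm)^2$, the optimal worst-case excess empirical risk is
$$(\varepsilon m)^{-r}+\frac{d}{(\varepsilon nm)^2},$$
up to a factor $\tilde O(d^{3/2})$ per round in the first term and logarithmic factors in the second. Thus each summation buys a factor $\varepsilon m$, and additional users do not improve this factor polynomially. For the class of losses with $s$ Lipschitz derivatives, the exponent $r$ becomes $1+s+\dots+s^{r-1}$. For softmax, two summations always reach the centralized rate up to logarithmic factors.

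Our protocols can take exponential time. The lower bound covers all statistically private protocols built on ideal summation, with unlimited messages and computation. It assumes $\varepsilon\le1$, $\varepsilon m\ge6$, $\delta\le(nm)^{-Cr}$, and that $n$ and $d$ exceed a polynomial in $r\log(nm)$. For the SVM it needs a large enough norm bound and a small enough regularizer. For $r\ge2$ it requires privacy against a colluding majority.

## 1 Introduction

In private distributed learning, a secure summation lets users share the noise that differential privacy (DP) requires. Every further summation makes them synchronize again. The basic design question is therefore how many summations are needed to match a trusted curator.

For smooth, strongly convex empirical risk minimization (ERM), Jayaraman et al. (2018) use $O(\log(nm))$ summations. Distributed DP-Helmet (Anonymous; see also Kirschte et al.) uses one: it averages locally trained, noised models. It proves that averaged hinge-loss SVMs converge to the centralized SVM when the regularizer is so large that every record is a support vector. In that regime the loss is linear on the data. What one summation, or a few, can do in the nonlinear regime was left open.

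Lower bounds for local DP with one record per user do not settle this question. A user with $m$ records can run any centralized private algorithm on them, and secure summation then hides the result among the contributions of the others. We bound what these two resources achieve together.

**Contribution.** We prove four results.

**(1) A protocol that gains a factor of about $\varepsilon m$ per summation.** Users split the gradient into a Taylor polynomial, which they average securely, and a small remainder, which they describe by private synthetic data. For the Huber-loss SVM, each round divides the risk bound by $\varepsilon m/\tilde O(d^{3/2})$ until the centralized rate is reached (Thm. 7). The protocol takes time exponential in $d$.

**(2) A lower bound with the same exponent.** Under the assumptions listed in the abstract, no $r$-round protocol has risk below $(\varepsilon m\cdot\mathrm{poly}(r\log(nm)))^{-r}$ (Thm. 10). For $r=1$ this holds for every honest fraction $t<1$. In the worst case, one summation is then limited by the size of a single local dataset.

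**(3) The number of summations for SVMs.** Fix $\varepsilon$ and keep the same assumptions. If $n=m^{\nu}$, and $d$ and $\log(1/\delta)$ are $m^{o(1)}$, then the centralized exponent is reached exactly when $r\ge2+2\nu$ (Cor. 13). If $d$ and $\log(1/\delta)$ are polylogarithmic, then $\Theta(\log(nm)/\log(m\log(nm)))$ summations are necessary and sufficient (Cor. 14).

**(4) The role of smoothness.** Both bounds extend to the class of losses with $s$ Lipschitz derivatives, with the exponent $1+s+\dots+s^{r-1}$. Softmax is analytic, and two summations of quasi-polynomial length suffice for it (Thm. 9). The two learners of DP-Helmet satisfy the same privacy criteria, but can need very different numbers of rounds.

## 2 Related Work

Tbl. 1 places our bounds between the two known approaches.

**Table 1:** SVM learning with $n$ users and $m$ records each. Risks are for the Huber loss.

| Method | Summations | Guarantee |
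|---|---|---|
| Gradient perturbation (Jayaraman et al., 2018) | $O(\log(nm))$ | $\tilde O(d/(\varepsilon nm)^2)$ |
| DP-Helmet | 1 | hinge-loss convergence for a large regularizer |
| Blind refinement (Thm. 7) | $r$ | $(\tilde O(d^{3/2})/\varepsilon m)^{r}+\tilde O(d/(\varepsilon nm)^2)$ |
| Any protocol, under the assumptions of Thm. 10 | $r$ | at least $(\varepsilon m\cdot\mathrm{poly}(r\log(nm)))^{-r}$ |

**Lower bounds on interaction.** Smith et al. (2017) asked how much interaction private convex learning needs, and proved lower bounds for algorithms that use local oracles. The closest lower bound is that of Dagan & Feldman (2020). It covers arbitrary one-round locally private protocols with one record per user, and leaves multiple rounds open. Joseph et al. (2020) use pointer chasing to separate kinds of locally private interaction. Duchi et al. (2018) and Menart & Nikolov (2025) give lower bounds in oracle models. Our bound allows large local datasets, secure summation, and users who keep state across rounds.

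**Origins of our tools.** Surrogate objectives corrected by a global gradient appear in Shamir et al. (2014) and Jordan et al. (2019). Ullman (2015) applies private multiplicative weights to convex minimization. Polynomial approximation of losses is used by Zhang et al. (2012), Huggins et al. (2017), and Zheng et al. (2017).

Our hard instance combines masked parity (Kasiviswanathan et al., 2011) with a chain in the spirit of Nemirovski (1994). Using dummy users to exploit robustness to collusion follows Balcer et al. (2021) and Cheu & Ullman (2021). The rectangle property of private two-party protocols is used by McGregor et al. (2010).

## 3 Preliminaries

### 3.1 Learning problems

**Definition 1 (Configuration).** Each of $n$ users holds $m$ records $\xi=(x,y)$, where $x\in\mathbb R^d$, $\|x\|\le1$, and $y$ lies in a fixed finite set. The model set $\mathcal W$ consists of all $w\in\mathbb R^{d\times K}$ whose columns have norm at most $R$. For the combined dataset $D$, the objective is
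$$\mathcal J(w,D)=\frac\Lambda2\|w\|^2+\frac1{nm}\sum_{(x,y)\in D}\ell(w^Tx,y),$$
with minimizer $w^*$ over $\mathcal W$. For an integer $s\ge1$, the loss is *$s$-smooth* if each $\ell(\cdot,y)$ is convex and has locally Lipschitz derivatives of order $s$.

All norms are Euclidean norms of the entries. For an input clipping bound $c_{\rm in}\neq1$, read $c_{\rm in}R$ and $\Lambda/c_{\rm in}^2$ in place of $R$ and $\Lambda$. We use three losses.

- The *Huber-loss SVM* has $K=1$, $y=\pm1$, and $\ell(z,y)=\ell_{\rm hub}(yz)$. For a parameter $h\in(0,1)$, the value $\ell_{\rm hub}(z)$ is $1-z$ below $1-h$, is $0$ above $1+h$, and is $(1+h-z)^2/(4h)$ in between. It is 1-smooth.
- The *power loss* has $K=1$, $\ell_s(z,0)=-z$, and $\ell_s(z,1)=z_+^{s+1}/(s+1)$, where $z_+=\max(z,0)$. It is $s$-smooth.
- The *softmax loss* is $\ell(z,y)=\log\sum_{j=1}^K e^{z_j}-z_y$.

### 3.2 Protocols

**Definition 2 (Protocol with $r$ summations).** There are public coins, and each user has independent private coins. In round $q=1,\dots,r$, each user computes a message from its data, its private coins, the public coins, and $S_1,\dots,S_{q-1}$. The sum $S_q$ of all messages is published. Messages lie in a finite abelian group or a Euclidean space of any size. The output $\hat w\in\mathcal W$ is a function of the public coins and the sums.

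**Threat model & security goals.** As in DP-Helmet, a fraction $t$ of the users is honest, and the others collude passively with the server. A protocol is *$(\varepsilon,\delta,t)$-private* if, for every set $H$ of at least $tn$ users, the view
$$(\text{public coins},\ \text{private coins outside }H,\ S_1,\dots,S_r)$$
is $(\varepsilon,\delta)$-DP with respect to replacing one record of a user in $H$. Define
$$\mathrm{Risk}_r=\inf_{\text{private protocols}}\ \sup_D\ \mathbb E\,[\mathcal J(\hat w,D)-\mathcal J(w^*,D)].$$

Throughout, $n\ge2$, $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, and $t\in(0,1)$. Positive constants $c,C$ depend only on the loss and on $s,K,R,\Lambda,t$, and may change between occurrences. The notation $\tilde O$ hides such constants and powers of $r\log(nm/\delta)$. We write
$$E_0=0,\qquad E_r=1+s+\dots+s^{r-1}.$$

### 3.3 Known results

We use the Gaussian mechanism, basic adaptive composition, and group privacy as in Dwork & Roth (2014), together with two further results.

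**Lemma 3 (Private multiplicative weights; Hardt & Rothblum, 2010; Dwork & Roth, 2014, Sec. 4.2).** *Let $Q$ be a finite set of functions from a finite set $X$ to $[-1,1]$. There is an $(\varepsilon_0,\delta_0)$-DP algorithm that, given $m$ records in $X$, estimates all their $Q$-averages with error*
$$O\Big(\Big(\frac{\sqrt{\log|X|}\,\log(1/\delta_0)\,\log(m|Q|\log|X|/\beta_0)}{\varepsilon_0m}\Big)^{1/2}\Big)$$
*with probability at least $1-\beta_0$.*

Choosing a distribution on $X$ that best fits the answers at most doubles the error. We call this distribution *synthetic data*.

**Lemma 4 (Bassily et al., 2014, Lemma 5.1).** *For $\delta=o(1/N)$, every $(\varepsilon,\delta)$-DP estimator of the mean of $N$ unit vectors in $\mathbb R^d$ has, on some input, error $\Omega(\min\{1,\sqrt d/(\varepsilon N)\})$ with probability at least $1/3$.*

## 4 Blind Refinement: System Design

The protocol maintains a public ball that contains $w^*$, and each summation shrinks this ball. It has two building blocks. The first shows that polynomials can be averaged with centralized noise.

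**Lemma 5 (Averaging polynomials).** *Suppose a public rule assigns to each record $\xi$ a map $P_\xi(v)=\sum_{j=0}^MA_j(\xi)[v,\dots,v]$ from $\mathbb R^{dK}$ to itself, with $\sum_j\|A_j(\xi)\|^2\le B^2$. One $(\varepsilon/2r,\delta/2r,t)$-private summation yields a polynomial $\hat P$ such that*
$$\sup_{\|v\|\le1}\Big\|\hat P(v)-\frac1{nm}\sum_{\xi\in D}P_\xi(v)\Big\|\le\tilde O\Big(\frac{B(M+1)^2\sqrt d}{\varepsilon nm}\Big),$$
*except with probability $(nm)^{-2}/r$.*

The second turns an approximate gradient field into a better model.

**Lemma 6 (Server step).** *Let $\mathcal W'\subseteq\mathcal W$ be nonempty, compact and convex, and let $\hat g$ be a continuous vector field on $\mathcal W'$. There is a $w\in\mathcal W'$ with*
$$\langle\hat g(w),w'-w\rangle\ge0\quad\text{for all }w'\in\mathcal W'.\tag{1}$$
*If $w^*\in\mathcal W'$ and $\|\hat g-\nabla\mathcal J\|\le\Gamma$ on $\mathcal W'$, then every such $w$ has $\|w-w^*\|\le\Gamma/\Lambda$ and excess risk at most $\Gamma^2/\Lambda$.*

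Appx. A proves both lemmas. Write $g(w,\xi)=\nabla_w\ell(w^Tx,y)$, and let $R_0=2R\sqrt K$ be the diameter of $\mathcal W$.

**Algorithm 1: Blind refinement.** The public radii $1=\rho_1\ge\rho_2\ge\dots$ are specified in Appx. B. Users first round their feature vectors to a fixed $(nm)^{-1}$-net of the unit ball. Set $w^{(1)}=0$. For $q=1,\dots,r$:

1. Let $\mathcal W_q=\{w\in\mathcal W:\|w-w^{(q)}\|\le R_0\rho_q\}$. Write $g=T_q+e_q$, where $T_q(\cdot,\xi)$ is the Taylor polynomial of $g(\cdot,\xi)$ of degree $s-1$ at $w^{(q)}$.
2. *Client $i$* prepares its message for averaging $T_q$ by Lem. 5.
3. *Client $i$* computes $(\varepsilon/2r,\delta/2r)$-DP synthetic data $\tilde D_i$ that approximately preserve its averages of $e_q(w,\cdot)$ for $w\in\mathcal W_q$. It places $\tilde D_i$ in message coordinates reserved for user $i$.
4. After one summation, *the server* knows $\hat T_q$ and all $\tilde D_i$. It takes $w^{(q+1)}$ to be a solution of (1) on $\mathcal W_q$ for
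$$\hat g(w)=\Lambda w+\hat T_q(w)+\frac1n\sum_{i=1}^n\mathbb E_{\xi\sim\tilde D_i}\,e_q(w,\xi).$$

The output is $w^{(r+1)}$.

### 4.1 Security and utility of blind refinement

Synthetic data have relative error about $(\varepsilon m)^{-1/2}$, and this error need not cancel across users. Alg. 1 uses them only for a remainder of size $\rho_q^s$. The next radius is therefore about $\rho_q^s/\sqrt{\varepsilon m}$.

**Theorem 7 (Main Theorem, upper bound).** *For every $s$-smooth loss, Alg. 1 is $(\varepsilon,\delta,t)$-private and shows that*
$$\mathrm{Risk}_r\le\Big(\frac{\tilde O(d^{3/2})}{\varepsilon m}\Big)^{E_r}+\tilde O\Big(\frac d{(\varepsilon nm)^2}\Big).$$

When local datasets are too small for synthetic data, polynomials can replace them.

**Theorem 8 (Small local datasets).** *Consider the Huber-loss SVM and let $N=\varepsilon nm$. Suppose that $d\le N$, that $r\log(nm/\delta)$ is at most a fixed power of $\log N$, and that $N$ is sufficiently large. Then*
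$$\mathrm{Risk}_r\le(C/\log N)^{2r}+\tilde O(d/N^2).$$

**Theorem 9 (Softmax).** *For the softmax loss with a fixed number of classes, $\mathrm{Risk}_2\le\tilde O(d/(\varepsilon nm)^2)$.*

The three proofs are in Appx. B.

## 5 Blind Refinement: Optimality of the Exponent

**Theorem 10 (Main Theorem, lower bound).** *Consider either the power loss $\ell_s$ with any $R,\Lambda>0$, or the Huber-loss SVM with $s=1$ and*
$$R>1+h,\qquad3\Lambda(1+h)^2<1-h.\tag{2}$$
*Assume $t<1/2$ or $r=1$. Put $\lambda=r\log(nm)$. There are constants $c,C$ such that, whenever*
$$\varepsilon m\ge6,\qquad n\ge\lambda^C,\qquad d\ge Cr\lambda,\qquad\delta\le(nm)^{-Cr},$$
*we have*
$$\mathrm{Risk}_r\ge(\varepsilon m\lambda^C)^{-E_r}+c\min\Big\{1,\frac d{(\varepsilon nm)^2}\Big\}.$$

Some condition like (2) is needed. If $R\le1-h$, for example, the loss is linear on all feasible margins and one summation suffices.

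The proof uses a chain of secrets $\theta_1,\dots,\theta_{r+1}$. The data at level $j$ correlate $\theta_{j+1}$ with a parity determined by $\theta_j$. The correlation is too weak for one user to find, and privacy prevents a joint search over all parities. A protocol therefore learns at most one secret per round, while the minimizer depends on all of them.

### 5.1 The hard datasets

**Secrets.** Let $k$ be an odd integer between $C_0\lambda$ and $2C_0\lambda$, for a large constant $C_0$. Group $2k$ coordinates into $k$ pairs. Draw $\theta_1,\dots,\theta_{r+1}$ independently and uniformly from the $2^k$ vectors in $\{0,1\}^{2k}$ that have exactly one 1 in each pair. For $u\in\{\pm1\}^{2k}$, put $\chi_{\theta_j}(u)=\prod_{l:\theta_{j,l}=1}u_l$.

**A correlation with parity.** For uniform $z\in\{\pm1\}^k$ and $b\in[-1,1]$, let
$$A(b)=\mathbb E\Big[\prod_lz_l\cdot\Big(\sum_lz_l-b\Big)_+^s\Big].$$
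Since $\sum_lz_l$ is odd, $A$ is a polynomial of degree $s$ on $[-1,1]$. Its leading coefficient has absolute value
$$2^{-k}\Big|\sum_{l\le(k-1)/2}(-1)^l\binom kl\Big|=2^{-k}\binom{k-1}{(k-1)/2}\ge\frac1{2k}.$$
A monic polynomial of degree $s$ has supremum norm at least $2^{1-s}$ on $[-1,1]$. So we can fix $b_0$ with $|A(b_0)|\ge2^{-s}/k$. Put $\varsigma=-\operatorname{sign}A(b_0)$ and $\tilde u=u-(b_0/k)\mathbf 1$. Note that $\|\tilde u\|\le2\sqrt k$.

**Users.** Reserve two disjoint *masks* of $\lceil tn\rceil$ users each, or one mask if $r=1$. Divide the remaining users, apart from at most $r$, equally among levels $0,\dots,r$. Each level contains a fraction $p\ge c/r$ of all users.

**Items.** Let $\mu=\lfloor m/(3\lceil1/\varepsilon\rceil)\rfloor$, so that $1\le\mu\le\varepsilon m$, and let $\tau=\mu^{-1/2}$. Each user receives $\mu$ labeled vectors, called *items*. Each vector has $r+1$ blocks of length $2k$. A small scale $\gamma=ck^{-C}$ is fixed in Appx. C.

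- At level 0, every item has label 0 and equals $\gamma\theta_1$ in block 1.
- At level $j\ge1$, every item has label 1. It equals $\gamma\tilde u$ in block $j$ and $\gamma\sigma\mathbf e_\iota$ in block $j+1$, where $\mathbf e_\iota$ is a standard basis vector. The triples $(u,\iota,\sigma)\in\{\pm1\}^{2k}\times[2k]\times\{\pm1\}$ are independent given the secrets. Their density with respect to the uniform distribution $U$ is
$$1+\tau\varphi_{\theta_j,\theta_{j+1}},\qquad\varphi_{\theta_j,\theta_{j+1}}(u,\iota,\sigma)=\varsigma\,\sigma\,\chi_{\theta_j}(u)\,\theta_{j+1,\iota}.$$
- All other users have zero items with label 0.

Unspecified blocks are zero.

**Records.** Every item is encoded as three records, each repeated $\lceil1/\varepsilon\rceil$ times. Fixed padding records fill the remaining positions. For the power loss, the three records equal the item and the padding is zero. Appx. C.2 gives the encoding for the Huber loss.

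### 5.2 The two properties of the construction

Both lemmas assume the hypotheses of Thm. 10.

**Lemma 11 (The minimizer contains the last secret).** *With probability at least $0.99$, the last block of $w^*$ is within distance $a/4$ of $a\theta_{r+1}$ for some $a\ge a_*:=(k^{-C}\tau)^{E_r}$.*

**Lemma 12 (The protocol does not learn the last secret).** *For every private protocol with $r$ summations, any function of the public coins and $S_1,\dots,S_r$ equals $\theta_{r+1}$ with probability at most $1/4$.*

Appx. C and Appx. D prove the lemmas, and Appx. E deduces Thm. 10.

## 6 Consequences for the Number of Summations

**Corollary 13 (Exact exponents).** *Take a loss as in Thm. 10. Fix $r$, $\varepsilon$, and $\nu>0$, with $t<1/2$ or $r=1$. Let $m\to\infty$ and $n=m^{\nu+o(1)}$. Let both $d$ and $\log(1/\delta)$ lie between $\log^2m$ and $m^{o(1)}$. Then*
$$\mathrm{Risk}_r=m^{-\min\{E_r,\ 2+2\nu\}+o(1)}.$$
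*In particular, the Huber-loss SVM reaches the centralized exponent $2+2\nu$ if and only if $r\ge2+2\nu$.*

This follows by substituting the parameters into Thms. 7 and 10. For example, when $n=m$, the optimal SVM risks after one, two, three, and four summations are $m^{-1},m^{-2},m^{-3},m^{-4}$, up to factors $m^{o(1)}$. The last is the centralized rate.

**Corollary 14 (All local dataset sizes).** *Consider the Huber-loss SVM under (2), with fixed $\varepsilon$, $t<1/2$, and $\varepsilon m\ge6$. Let $d$ and $\log(1/\delta)$ lie between $\log^3(nm)$ and a fixed power of $\log(nm)$. Let $C'$ be a sufficiently large constant, and let $n\ge\log^{C'}(nm)$. As $nm\to\infty$, the least $r$ with $\mathrm{Risk}_r\le\log^{C'}(nm)/(nm)^2$ is*
$$\Theta\Big(\frac{\log(nm)}{\log(m\log(nm))}\Big).$$

The proof is in Appx. E.

## 7 Limitations & Discussion

**Worst-case data.** Condition (2) holds for all SVM hyperparameters in Appx. E of DP-Helmet. There $h=0.1$, and after normalization $R\ge1.36$ and $\Lambda\le0.17$. Our lower bound is asymptotic and concerns adversarial non-IID data. It does not contradict good performance on particular datasets, and it does not cover the unsmoothed hinge loss.

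**Dimension and computation.** The two bounds differ by a factor $\tilde O(d^{3/2})^{E_r}$, so their exponents agree only in subpolynomial dimension. Alg. 1 takes exponential time. The protocols of Thms. 8 and 9 send quasi-polynomially many numbers. We make no claim of practicality.

**Collusion and cryptography.** A restriction on $t$ is necessary for $r\ge2$. With an honest majority, two rounds of shuffling can compute any functionality (Beimel et al., 2020), and summing histograms emulates a shuffle. We leave the boundary $t=1/2$ open for $r\ge2$, as well as values of $\delta$ above $(nm)^{-Cr}$. Protocols that use computational cryptography beyond the summation are outside our model.

## References

Anonymous. Distributed DP-Helmet: Differentially private non-interactive convex blind averaging. Manuscript.

V. Balcer, A. Cheu, M. Joseph, J. Mao. Connecting robust shuffle privacy and pan-privacy. *SODA*, 2021.

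R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014. arXiv:1405.7085.

A. Beimel, I. Haitner, K. Nissim, U. Stemmer. On the round complexity of the shuffle model. *TCC*, 2020.

A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*, 2021.

Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

J. Duchi, F. Ruan, C. Yun. Minimax bounds on stochastic batched convex optimization. *COLT*, 2018.

C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

J. Huggins, R. Adams, T. Broderick. PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*, 2017.

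B. Jayaraman, L. Wang, D. Evans, Q. Gu. Distributed learning without distress: Privacy-preserving empirical risk minimization. *NeurIPS*, 2018.

M. Jordan, J. Lee, Y. Yang. Communication-efficient distributed statistical inference. *JASA*, 2019.

M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. *SODA*, 2020.

S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.

M. Kirschte, S. Meiser, S. Ardalan, E. Mohammadi. Private blind model averaging – distributed, non-interactive, and convergent. arXiv:2211.02003.

A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

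O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

A. Smith, A. Thakurta, J. Upadhyay. Is interaction necessary for distributed private learning? *IEEE S&P*, 2017.

J. Ullman. Private multiplicative weights beyond linear queries. *PODS*, 2015.

J. Zhang, Z. Zhang, X. Xiao, Y. Yang, M. Winslett. Functional mechanism: Regression analysis under differential privacy. *PVLDB*, 2012.

K. Zheng, W. Mou, L. Wang. Collect at once, use effectively: Making non-interactive locally private learning possible. *ICML*, 2017.

## A Proofs of Lem. 5 and Lem. 6

*Proof of Lem. 5.* Each user sums the coefficient tensors of its records and adds independent $\mathcal N(0,\sigma^2/(tn))$ noise to each entry, where $\sigma=8Br\sqrt{\log(4r/\delta)}/\varepsilon$. The sensitivity is $2B$, and any $tn$ users contribute variance at least $\sigma^2$. The coalition's view is a post-processing of the honest users' sum. Privacy therefore follows from the Gaussian mechanism.

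The server divides the sum by $nm$. Each entry then has noise with standard deviation $\sigma_0=\tilde O(B/(\varepsilon nm))$.

View the noise in degree $j$ as a $(j+1)$-linear form. Its supremum over unit vectors is at most twice its maximum over tuples from a $1/(2(j+1))$-net of the sphere. Such a net needs at most $(5(j+1))^{dK}$ points. On each tuple the form is $\mathcal N(0,\sigma_0^2)$. By a union bound, all these suprema are $\tilde O(\sigma_0(M+1)\sqrt d)$ with the required probability. Summing over $j\le M$ gives the claim. ∎

*Proof of Lem. 6.* By Brouwer's theorem, $w\mapsto\mathrm{Proj}_{\mathcal W'}(w-\hat g(w))$ has a fixed point, and fixed points satisfy (1). Taking $w'=w^*$ in (1) gives
$$\langle\nabla\mathcal J(w),w-w^*\rangle\le\Gamma\|w-w^*\|.$$
The left side is at least $\Lambda\|w-w^*\|^2$, by strong convexity and the optimality of $w^*$. It is also at least $\mathcal J(w)-\mathcal J(w^*)$, by convexity. Both claims follow. ∎

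## B Proofs of Thms. 7, 8 and 9

*Proof of Thm. 7.* Given the earlier sums, steps 2 and 3 are each $(\varepsilon/2r,\delta/2r,t)$-private. Adaptive composition gives the privacy claim.

For utility, condition on the history before round $q$. We bound three errors.

*Rounding.* The gradient $g$ is $C$-Lipschitz in $x$. So rounding changes $\nabla\mathcal J$ by at most $C/(nm)$.

*Taylor part.* Put $v=(w-w^{(q)})/(R_0\rho_q)$. Each coefficient tensor of $T_q$ in the variable $v$ is a tensor power of $x$ times a bounded tensor in the class indices. Lem. 5 thus applies with $B=C$, and gives error $\tilde O(\sqrt d/(\varepsilon nm))$ on $\mathcal W_q$.

*Remainder.* On $\mathcal W_q$, Taylor's theorem gives $\|e_q\|\le C_1\rho_q^s$ for a constant $C_1$, and $e_q$ is $C$-Lipschitz in $w$. Step 3 applies Lem. 3 to the queries
$$\xi\mapsto\langle v',e_q(w,\xi)\rangle/(C_1\rho_q^s).$$
Here $w$ ranges over an $(nm)^{-1}$-net of $\mathcal W_q$, and $v'$ ranges over a $1/2$-net of the unit sphere. We take $\beta_0=(nm)^{-3}/r$. Both $\log|X|$ and $\log|Q|$ are $\tilde O(d)$. Every user's average remainder is therefore approximated, uniformly on $\mathcal W_q$, with error
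$$\rho_q^s\cdot\tilde O(d^{3/4}/\sqrt{\varepsilon m})+C/(nm).$$

Outside an event of probability $2(nm)^{-2}$, all rounds consequently satisfy
$$\sup_{\mathcal W_q}\|\hat g-\nabla\mathcal J\|\le\Lambda R_0(\alpha\rho_q^s+\beta),\tag{3}$$
where $\alpha=\tilde O(d^{3/4}/\sqrt{\varepsilon m})$ and $\beta=\tilde O(\sqrt d/(\varepsilon nm))$ do not depend on the radii.

The excess risk never exceeds a constant, so the theorem is trivial if $\max(\alpha,\beta)>1/2$. Otherwise set
$$\rho_q=\max\{(2\alpha)^{E_{q-1}},\,2\beta\}.$$
Since $E_q=1+sE_{q-1}$, we have $\alpha\rho_q^s+\beta\le\max\{2\alpha\rho_q^s,2\beta\}\le\rho_{q+1}$. By (3), Lem. 6, and induction, $w^*\in\mathcal W_q$ for every $q$. The final excess risk is at most $\Lambda R_0^2\rho_{r+1}^2$. The exceptional event adds $C(nm)^{-2}$ to the expectation. ∎

*Proof of Thm. 8.* Here $e_q(w,\xi)=\rho_qf_\xi(\langle v,x\rangle)\,x$, where $f_\xi$ is $C$-Lipschitz on $[-1,1]$ and $f_\xi(0)=0$. By Jackson's theorem, a polynomial of degree $M$ approximates $f_\xi$ uniformly within $C/M$.

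This polynomial is bounded by a constant, and hence so are its Chebyshev coefficients. The monomial coefficients of the $j$-th Chebyshev polynomial have absolute sum at most $3^j$. The monomial coefficients of the approximant therefore have absolute sum at most $C3^M$.

Replace step 3 by Lem. 5 applied to these approximants, with $M=\lceil(\log N)/4\rceil$ and $B=C\rho_q3^M\le C\rho_qN^{0.28}$. Since $d\le N$, the remainder is estimated with error
$$\rho_q\big(C/\log N+\tilde O(N^{-0.22})\big).$$
So (3) holds with $\alpha=C/\log N$, and the preceding proof applies. ∎

*Proof of Thm. 9.* By the Weierstrass theorem, fixed polynomials approximate each $\nabla\ell(\cdot,y)$ on $[-R,R]^K$ within $\Lambda/(4K)$. In round 1, average the resulting polynomial gradients by Lem. 5, with $v=w/R_0$. We may assume that the noise error is at most $\Lambda/(4K)$, since otherwise the claimed bound is trivial. Lem. 6 gives a model $\bar w$ with $\|\bar w-w^*\|\le1/(2K)$.

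If $|\operatorname{Im}z_j|\le1$ for all $j$, then $|\sum_je^{z_j}|\ge\cos(1)\sum_j|e^{z_j}|$. So $\nabla\ell(\cdot,y)$ is holomorphic and bounded by $C$ on the unit polydisc around every real point. By Cauchy's estimates, its Taylor coefficients there are at most $C$.

Expand $g$ in $v=2K(w-\bar w)$. In degree $j$ there are at most $K^j$ monomials in the scores, and each contributes a tensor of norm at most $C(2K)^{-j}$. The degree-$j$ tensor thus has norm at most $C2^{-j}$. Truncating at $M=\lceil\log_2(nm)\rceil$ costs $C/(nm)$ for $\|v\|\le1$. In round 2, apply Lem. 5 with $B=C$, and then Lem. 6 on $\{w\in\mathcal W:\|v\|\le1\}$. Failures add $C(nm)^{-2}$. ∎

## C Proof of Lem. 11

### C.1 The minimizer on items

Let $\Lambda'$ lie between two positive constants. Consider the unconstrained minimizer $w=(w_1,\dots,w_{r+1})$ of
$$\tilde{\mathcal J}(w)=\frac{\Lambda'}2\|w\|^2+\frac1{n\mu}\sum_{\text{items }(x,y)}\ell_s(\langle w,x\rangle,y).$$
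Strong convexity gives $\|w\|\le\|\nabla\tilde{\mathcal J}(0)\|/\Lambda'\le\gamma\sqrt k/\Lambda'$. Put
$$\eta=\frac{2^{-s-1}}{ks(4k)^s}\le\frac14,\qquad\eta'=\frac\eta{8\sqrt k}.$$
Choose $\gamma=ck^{-C}$ so small that $3\gamma\sqrt k\le1$ and $(6k+s)\gamma^2\le\Lambda'\eta'$. We also require $\gamma\sqrt k/\Lambda'$ to be at most 1 and small enough for the feasibility claims in C.2. All items then have norm at most 1.

**Step 1: concentration.** Let $\operatorname{avg}_j$ denote the average over the $pn\mu$ items of level $j\ge1$. Define
$$\hat G_j(v)=-\operatorname{avg}_j\big[\sigma\langle v,\tilde u\rangle_+^s\,\mathbf e_\iota\big].$$
Given the secrets, its expectation is
$$G_j(v)=\frac\tau{2k}A_j(v)\,\theta_{j+1},\qquad A_j(v)=-\varsigma\,\mathbb E_u\big[\chi_{\theta_j}(u)\langle v,\tilde u\rangle_+^s\big].$$

On the ball $\|v\|\le2\sqrt k$, each summand is bounded by $(4k)^s$ and is $s(4k)^s$-Lipschitz. The function $A_j$ has the same Lipschitz bound. Since $A_j(\theta_j)=|A(b_0)|\ge2^{-s}/k$, it follows that
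$$A_j(v)\ge2^{-s-1}/k\qquad\text{whenever }\|v-\theta_j\|\le\eta.\tag{4}$$

The ball has an $(nm)^{-1}$-net of size $e^{O(k^2)}$. Apply Hoeffding's inequality to each coordinate, net point, and level. With probability at least $0.99$, all $j$ and all $v$ in the ball satisfy
$$\|\hat G_j(v)-G_j(v)\|\le\frac{k^{C}}{\sqrt{pn\mu}}\le\frac\eta2\cdot\frac\tau{2k}\cdot\frac{2^{-s-1}}k.\tag{5}$$
The last inequality uses $\tau=\mu^{-1/2}$, $p\ge c/r$, and $n\ge\lambda^C$ for a sufficiently large exponent. Assume (5) from now on.

**Step 2: later blocks have little effect on earlier ones.** An item of level $j\ge1$ has score $z=\gamma(\langle w_j,\tilde u\rangle+\sigma w_{j+1,\iota})$. Stationarity reads
$$\Lambda'w_{j+1}=F_j-B_{j+1}\qquad(0\le j\le r).$$
Here $F_0=p\gamma\theta_1$ and $B_{r+1}=0$, while for $1\le j\le r$,
$$F_j=-p\gamma\operatorname{avg}_j[z_+^s\,\sigma\mathbf e_\iota],\qquad B_j=p\gamma\operatorname{avg}_j[z_+^s\,\tilde u].$$
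Since $|z|\le3\gamma\sqrt k\max(\|w_j\|,\|w_{j+1}\|)\le1$, we have
$$\|F_j\|,\ \|B_j\|\le6k\gamma^2\max(\|w_j\|,\|w_{j+1}\|).$$

We claim that $\|w_{j+1}\|\le\|w_j\|$ for $1\le j\le r$, and argue by downward induction on $j$. The induction hypothesis, or $B_{r+1}=0$, gives $\|B_{j+1}\|\le6k\gamma^2\|w_{j+1}\|$. Stationarity then gives $\|w_{j+1}\|\le2\eta'\max(\|w_j\|,\|w_{j+1}\|)$. As $2\eta'<1$, the claim follows.

Let $F_0^\circ=F_0$. For $j\ge1$ let $F_j^\circ=p\gamma^{s+1}\hat G_j(w_j)$, which is $F_j$ with $w_{j+1}$ replaced by 0. Then $\|F_j-F_j^\circ\|\le s\gamma^2\|w_{j+1}\|$. Together with the bound on $B_{j+1}$, this yields
$$\|\Lambda'w_{j+1}-F_j^\circ\|\le\eta'\Lambda'\|w_{j+1}\|\qquad(0\le j\le r).\tag{6}$$

**Step 3: each block aligns with its secret.** Suppose that
$$\|F_j^\circ-b\theta_{j+1}\|\le\eta b/2\quad\text{for some }b>0.\tag{7}$$
By (6), $\Lambda'\|w_{j+1}\|\le2\|F_j^\circ\|\le4\sqrt k\,b$. Using (6) again, with $a_{j+1}=b/\Lambda'$, we get
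$$\|w_{j+1}-a_{j+1}\theta_{j+1}\|\le(4\sqrt k\,\eta'+\eta/2)\,a_{j+1}=\eta\,a_{j+1}.\tag{8}$$

For $j=0$, (7) holds with $b=p\gamma$, so $a_1\ge k^{-C}$.

Now suppose that $\|w_j-a_j\theta_j\|\le\eta a_j$. By homogeneity, $F_j^\circ=p\gamma^{s+1}a_j^s\,\hat G_j(w_j/a_j)$. By (4) and (5), condition (7) holds with
$$b=p\gamma^{s+1}a_j^s\,\frac\tau{2k}\,A_j(w_j/a_j).$$
Hence (8) holds with $a_{j+1}\ge k^{-C}\tau a_j^s$. Iterating, and using $s^r\le sE_r$, gives $a_{r+1}\ge(k^{-C}\tau)^{E_r}$ for a larger $C$. This proves the conclusion of Lem. 11 for $w$.

### C.2 From items to records

Let $f=3\lceil1/\varepsilon\rceil\mu/m\in[1/2,1]$ be the fraction of records that encode items. Unused coordinates are zero in all records, and hence also in $w^*$.

**Power loss.** Here $\mathcal J=f\tilde{\mathcal J}$ with $\Lambda'=\Lambda/f$. For small $\gamma$ we have $\|w\|\le R$, so $w^*=w$.

**Huber loss.** We add one coordinate, whose weight moves the margins to the two kinks $1\pm h$ of $\ell_{\rm hub}'$. By (2), we can fix $v_0\in(1+h,R)$ with $3\Lambda v_0^2<1-h$. For a small constant $\kappa>0$, put
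$$\varrho=\frac{1+h}{1-h},\qquad b_1=3\Lambda v_0-\frac{1-h}{v_0}\in(-1,0),\qquad\kappa'=\frac{\kappa^2(1+\varrho^2)}{2h}.$$

All records have label $+1$. An item $(x,1)$ is encoded as
$$\Big(\frac{1+h}{v_0},\,-\kappa x\Big),\qquad\Big(\frac{1-h}{v_0},\,\kappa\varrho x\Big),\qquad(b_1,\,-\kappa\varrho x).$$
An item $(x,0)$ is encoded as three copies of $(\Lambda v_0,\kappa'x/3)$. The padding record is $(\Lambda v_0,0)$. Choose $\kappa$ so small that all records have norm at most 1, that $\kappa\varrho\le\min(2h,1-h)$, and that $\kappa'\le1-h$.

Consider a model $(v_0,v)$ with $\|v\|\le1$, and let $z=\langle v,x\rangle$. The three losses for $(x,1)$ are
$$\frac{\kappa^2z_+^2}{4h},\qquad h-\kappa\varrho z+\frac{\kappa^2\varrho^2z_+^2}{4h},\qquad1-v_0b_1+\kappa\varrho z.$$
Their sum is a constant plus $\kappa'\ell_1(z,1)$. Its partial derivative in the added coordinate is
$$-\frac{1+h}{v_0}\cdot\frac{\kappa z_+}{2h}+\frac{1-h}{v_0}\Big(-1+\frac{\kappa\varrho z_+}{2h}\Big)-b_1=-3\Lambda v_0.$$

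All other records lie in the linear part of the loss, and each has partial derivative $-\Lambda v_0$ in the added coordinate. The three losses for $(x,0)$ sum to a constant plus $\kappa'\ell_1(z,0)$.

The partial derivative of $\mathcal J$ in the added coordinate therefore vanishes at $(v_0,v)$, and
$$\mathcal J((v_0,v),D)=\text{const}+\frac{f\kappa'}3\,\tilde{\mathcal J}(v)\qquad\text{with }\Lambda'=\frac{3\Lambda}{f\kappa'}.$$
So $(v_0,w)$ is a stationary point of $\mathcal J$. It is feasible for small $\gamma$, because $v_0<R$. Thus $w^*=(v_0,w)$. ∎

## D Proof of Lem. 12

Changing one item changes at most $3\lceil1/\varepsilon\rceil\le m$ records. By group privacy, the protocol is $(6,\delta',t)$-private with respect to items, where $\delta'=e^6m\delta$.

Let $\mathcal M_1,\dots,\mathcal M_r$ alternate between the two masks, and let $\mathcal M_{r+1}=\emptyset$. Consecutive sets in this sequence are disjoint. Let $\mathcal U_q$ be the set of users at levels $q,\dots,r$.

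For $Z\subseteq\mathcal U_1$, define $\mathrm{World}(Z)$ as in Sec. 5.1, except that the users in $Z$ draw their triples from $U$. Write $\theta=(\theta_1,\dots,\theta_{r+1})$. For a user $i$ and $0\le q\le r$, let
$$O_q(i)=(\theta,\ \text{public coins},\ S_1,\dots,S_q,\ \text{coins of }\mathcal M_{q+1},\ \text{data and coins of }i).$$
Let $O_q(\emptyset)$ omit the last entry. Put
$$\Delta=\sqrt{em\,(2e^62^{-k}+2\delta')},\qquad\zeta_q=(3n)^q\Delta.$$

**Claim.** *Let $1\le q\le r$ and $Z\subseteq\mathcal U_q$, and let $i\in Z$ or $i=\emptyset$. The laws of $O_q(i)$ in $\mathrm{World}(Z)$ and $\mathrm{World}(\mathcal U_q)$ have total variation distance at most $\zeta_q$.*

The claim implies the lemma. In $\mathrm{World}(\mathcal U_r)$, the secret $\theta_{r+1}$ is independent of all data and coins. In $\mathrm{World}(\emptyset)$, it is therefore guessed with probability at most $2^{-k}+\zeta_r$. This is at most $1/4$, because $k\ge C_0r\log(nm)$ and $\delta\le(nm)^{-Cr}$.

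We prove the claim by induction on $q$, adding the users of $\mathcal U_q\setminus Z$ to $Z$ one at a time. Fix one step, from $Z'$ to $Z'\cup\{i'\}$, where $i'$ is at level $j\ge q$. It suffices to bound the distance in this step by $2\zeta_{q-1}+\Delta$, since $n(2\zeta_{q-1}+\Delta)\le\zeta_q$.

All expectations below refer to $\mathrm{World}(Z'\cup\{i'\})$. In that world, the triples $\omega_1,\dots,\omega_\mu$ of user $i'$ are independent and uniform.

**Step 1: a two-party protocol.** Let $H=\mathcal M_q\cup\{i'\}$, and let $V_l$ be the sum of the messages from $H$ in round $l$. Define
$$\Pi=(\text{public coins},V_1,S_1,\dots,V_{q-1},S_{q-1},V_q).$$
This is the transcript of a two-party protocol. The first party holds the data and coins of $H$, and sends the $V_l$. The second party holds $I=(\theta,\text{ data and coins outside }H)$, and sends the $S_l$.

The two inputs are independent, since the mask has fixed data and the triples of $i'$ are uniform. Each message is a function of one input and the earlier transcript. By induction on the messages, the inputs remain conditionally independent given $\Pi$.

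Neither $i$ nor any user of $\mathcal M_{q+1}$ belongs to $H$. So $O_q(i)$ is a function of $(I,\Pi)$. Moreover, $\mathrm{World}(Z')$ arises from the current world by reweighting with
$$L_{\theta_j,\theta_{j+1}}(\omega)=\prod_{l=1}^\mu\big(1+\tau\varphi_{\theta_j,\theta_{j+1}}(\omega_l)\big).$$
By conditional independence, the likelihood ratio of $(I,\Pi)$ between the two worlds is
$$\Phi(\Pi,\theta_j,\theta_{j+1}):=\sum_\omega\Pr[\omega\mid\Pi]\,L_{\theta_j,\theta_{j+1}}(\omega).$$
The distance in this step is thus at most $\mathbb E\,(1-\Phi(\Pi,\theta_j,\theta_{j+1}))_+$.

**Step 2: the transcript is almost independent of $\theta_j$.** The transcript $\Pi$ is a function of the entries of $O_{q-1}(i')$ other than $\theta$. In particular, computing $V_q$ needs only the first $q-1$ sums.

If $q=1$, these entries are independent of $\theta$. If $q\ge2$, apply the induction hypothesis to the set $Z'\cup\{i'\}$ and the user $i'$. It shows that the law of $O_{q-1}(i')$ is within $\zeta_{q-1}$ of its law in $\mathrm{World}(\mathcal U_{q-1})$. In that world, the data involve only the secrets $\theta_1,\dots,\theta_{q-1}$.

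In both cases, the law of $(\Pi,\theta_j,\theta_{j+1})$ is within $\zeta_{q-1}$ of a law under which $\theta_j$ is independent of the other two entries. Let $\theta'$ be a fresh independent copy of $\theta_j$. By the triangle inequality, replacing $\theta_j$ with $\theta'$ changes the joint law by at most $2\zeta_{q-1}$. Since $(1-\Phi)_+\in[0,1]$, it remains to prove that
$$\mathbb E\,|\Phi(\Pi,\theta',\theta_{j+1})-1|\le\Delta.\tag{9}$$

**Step 3: a private transcript misses an independent parity.** Write $\varphi'=\varphi_{\theta',\theta_{j+1}}$ and $L_{<l}=\prod_{l'<l}(1+\tau\varphi'(\omega_{l'}))$. Let $f_l$ be the density, with respect to $U$, of the conditional law of $\omega_l$ given $(\Pi,\omega_{<l})$. By Step 1, conditioning also on $(\theta',\theta_{j+1})$ does not change this law. Telescoping the product gives
$$\Phi(\Pi,\theta',\theta_{j+1})-1=\tau\sum_{l=1}^\mu\mathbb E\big[L_{<l}\,\langle f_l,\varphi'\rangle_U\ \big|\ \Pi,\theta',\theta_{j+1}\big].\tag{10}$$
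The function $\varphi'$ has mean zero under $U$, is bounded by 1, and is independent of $\omega$. Hence $\mathbb EL_{<l}^2\le(1+\tau^2)^\mu\le e$.

We now use privacy. The coalition outside $H$ can compute $\Pi$ from its view and its data. Averaging the privacy guarantee over all data other than $\omega_l$ shows that the channel $\omega_l\mapsto(\Pi,\omega_{<l})$ is $(6,\delta')$-DP. Thus, for every value $o$ and every event $\mathcal E$ determined by $(\Pi,\omega_{<l})$,
$$\Pr[\mathcal E\mid\omega_l=o]\le e^6\Pr[\mathcal E]+\delta'.$$
By Bayes' rule, the left side is $\mathbb E[f_l(o)\mathbf 1_{\mathcal E}]$. Taking $\mathcal E=\{f_l(o)>e^6\}$ gives $\mathbb E\,(f_l(o)-e^6)_+\le\delta'$.

Split $f_l=\min(f_l,e^6)+(f_l-e^6)_+$.

- The first part has squared $L^2(U)$ norm at most $e^6$. For fixed $\theta_{j+1}$, the $2^k$ possible functions $\varphi'$ are orthogonal and have norm at most 1. By Bessel's inequality and the independence of $\theta'$, the mean squared inner product of this part with $\varphi'$ is at most $e^62^{-k}$.
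- The second part has $L^1(U)$ norm at most 1, and the expectation of that norm is at most $\delta'$. Its mean squared inner product with $\varphi'$ is therefore at most $\delta'$.

Consequently, $\mathbb E\langle f_l,\varphi'\rangle_U^2\le2e^62^{-k}+2\delta'$. Apply the Cauchy–Schwarz inequality to each term of (10), and use $\tau\mu\le\sqrt m$. This proves (9), the claim, and the lemma. ∎

## E Proofs of Thm. 10 and Cor. 14

*Proof of Thm. 10.* The construction uses at most $2k(r+1)+1\le d$ coordinates. Given the output $\hat w$, guess $\theta_{r+1}$ by choosing the larger coordinate in each pair of the last block. This guess is correct whenever the event of Lem. 11 holds and $\|\hat w-w^*\|<a_*/4$.

By Lem. 12, it follows that $\|\hat w-w^*\|\ge a_*/4$ with probability at least $1/2$. Strong convexity gives an expected excess risk of at least $\Lambda a_*^2/64$ on the random dataset, and hence on some fixed dataset. Since $\tau^2\ge1/(\varepsilon m)$ and $k\le2C_0\lambda$, this is at least $(\varepsilon m\lambda^C)^{-E_r}$.

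For the second term, take $H$ to be the set of all users, so that the output is $(\varepsilon,\delta)$-DP. Use records of a small constant norm, with label 0 for the power loss and label $+1$ for the Huber loss. Their mean divided by $\Lambda$ is feasible and has all scores in the linear part of the loss. It therefore equals $w^*$. Lem. 4 and strong convexity give risk at least $c\min\{1,d/(\varepsilon nm)^2\}$.

The risk is at least the average of these two bounds. Adjusting the constants proves the theorem. ∎

*Proof of Cor. 14.* Write $N=nm$.

For the lower bound, let $r\le c_1\log N/\log(m\log N)$ for a small constant $c_1$. For large $N$ the hypotheses of Thm. 10 hold, and $\lambda\le\log^2N$. Hence $\mathrm{Risk}_r\ge(m\log^{2C}N)^{-r}\ge1/N$, which exceeds the target.

For the upper bound we only use $r=O(\log N)$. The factor $\tilde O(d^{3/2})/\varepsilon$ in Thm. 7 is then at most $\log^{C_2}N$ for some constant $C_2\ge1$. If $m\ge\log^{2C_2}N$, Thm. 7 reaches the target with $r=\lceil4\log N/\log m\rceil$. Otherwise $\log(m\log N)=\Theta(\log\log N)$, and Thm. 8 reaches it with $r=\lceil2\log N/\log\log N\rceil$. In both cases, $r=O(\log N/\log(m\log N))$. ∎
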